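# HOW LOCAL CAN A FEDERATED HYPERGRADIENT BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anarchic federated bilevel optimization lets each client differentiate through its own lower-level problem and has the server average the results. We determine how many clients must compute a hypergradient jointly before such reports can solve the global problem. There are $m$ clients with smooth upper losses and strongly convex lower losses of condition number $\kappa$. The dimension is unrestricted and no client similarity is assumed. The server learns the upper losses only through hypergradients of equally weighted coalitions of at most $k$ clients.

If $\min\{m,\kappa\}\ge Ck\log^2(2k)$, all these hypergradients can vanish identically while the true hypergradient has the largest possible order. This happens with quadratic lower losses and one shared convex upper loss, and no number of rounds helps. Conversely, a signed average over random coalitions of $\mathcal O(\kappa\log(\kappa/\epsilon))$ clients reaches gradient norm $\epsilon$. For small $\epsilon$ and reports of precision $(\epsilon/\kappa)^A$, with $A\ge5$ fixed, the least sufficient coalition size is $\Theta(\min\{m,\kappa\log(\kappa/\epsilon)\})$. For single clients with bounded local adjoints, we find the exact error floor of every lower-level family and show that asynchronous averaging attains it.

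## 1 INTRODUCTION

Federated learning trains one model on data that stay with many clients (McMahan et al., 2017). Its tolerance of irregular participation rests on linearity. The global gradient is the mean of the clients' gradients, so clients can work alone and at their own pace (Yang et al., 2022).

In bilevel optimization, a loss is evaluated at the solution of a second problem. Its gradient, the hypergradient, contains the inverse Hessian of that problem (Ghadimi & Wang, 2018). In a federation this is the inverse of an average, and linearity is lost.

The paper *Anarchic Federated Bilevel Optimization* (AFBO) tries to preserve the clients' independence. Each client computes a hypergradient from its own Hessian, and the server averages the latest reports. Such an average is known to be biased under heterogeneity (Tarzanagh et al., 2022).

The bias of one estimator does not settle what the reports can achieve. A server could reweight them, request them at other points, or use what the inner rounds reveal. It could also ask groups of clients to compute together, as in the hierarchical networks that AFBO suggests for future work. We ask how large those groups must be for any server to succeed. With data points in place of clients, this is also the question of the smallest useful batch for minibatch implicit differentiation.

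**Our contributions.** We study servers that learn the upper losses only from coalition hypergradients. In the worst case over dimensions and client heterogeneity, the required coalition size is $\min\{m,\kappa\}$ up to logarithms.

- **Small coalitions can be completely blind.** If $\min\{m,\kappa\}\ge Ck\log^2(2k)$, every coalition of at most $k$ clients can report exactly zero everywhere, and every server has error of order $\kappa$. Along the lower-level solution, these coalitions can instead all report a prescribed smooth vector field unrelated to the objective (Theorem 1).
- **Slightly larger coalitions suffice.** Signed weights make the bias of random coalitions exponentially small, in every dimension. With noise-free derivatives and bounded delays, this gives an asynchronous algorithm with linear speedup in the number of coalitions (Theorem 2).
- **The threshold is tight at polynomial precision.** Its order is $\min\{m,\kappa\log(\kappa/\epsilon)\}$ (Theorem 3).
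- **Single clients have an exact floor.** Under a bound on local adjoints, we compute it for every lower-level family (Theorem 4). A two-client example shows that AFBO with exact local inverses can stall under its own assumptions.

Section 2 discusses earlier work and Section 3 gives the model and algorithm. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. Full proofs are in the appendix.

## 2 RELATED WORK

### 2.1 FEDERATED LEARNING

Averaging nonlinear local statistics is an old source of bias. Zhang et al. (2013) remove its leading term by subsampling. Dereziński & Mahoney (2019) remove matrix inversion bias by determinant weights when Hessians are sums of rank-one terms.

Our signed weights are a higher-order jackknife (Schucany et al., 1971; Jiao & Han, 2020). We add a remainder bound for noncommuting Hessians that is independent of dimension and explicit in both $\kappa$ and the extrapolation order. Delays are handled by the standard perturbed-iterate argument (Mania et al., 2017; Koloskova et al., 2022).

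Feldman & Ghazi (2017) separate statistical queries on $k$ samples from queries on $k+1$ samples. Our question is similar in spirit, but concerns one specific statistic and allows exact answers.

### 2.2 BILEVEL OPTIMIZATION

Ghadimi & Wang (2018) estimate the inverse Hessian by a Neumann product of independent samples. Recent lower bounds count gradient or Hessian-vector queries (Chen, Ji & Zhang, 2026; Gu et al., 2026; Pan & Yang, 2026). In those models enough queries solve the problem. Our lower bounds hold for any number of queries.

### 2.3 FEDERATED BILEVEL OPTIMIZATION

FedNest solves the global Hessian system through extra communication, while its variant LFedNest uses local Hessians (Tarzanagh et al., 2022). Huang et al. (2023) pass Neumann products through freshly sampled clients. The length of these products has the same order as our threshold. Yang et al. (2023) maintain a shared adjoint vector, and Zhang et al. (2026) use only first-order information.

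Apart from LFedNest, these methods communicate upper-level information other than hypergradients, so our lower bounds do not apply to them. Our results show that some such information is necessary when coalitions are small. We know of no earlier impossibility theorem for arbitrary processing of local or coalition hypergradients.

## 3 FEDERATED BILEVEL OPTIMIZATION WITH COALITIONS

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

Client $i\in[m]$ has losses $f_i,g_i:\mathbb R^p\times\mathbb R^q\to\mathbb R$. A subscript $S$ denotes the average over a nonempty set $S\subseteq[m]$, and no subscript denotes the average over all clients. The problem is
$$\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).$$

Write $H_i=\nabla^2_{yy}g_i$ and $J_i=\nabla^2_{xy}g_i$. The hypergradient of coalition $S$ is
$$h_S(x,y)=\nabla_xf_S-J_SH_S^{-1}\nabla_yf_S. \tag{1}$$
Thus $h_S$ is computed from the averaged losses, and $\nabla\Phi(x)=h_{[m]}(x,y^*(x))$. The outer messages of AFBO estimate $h_{\{i\}}$.

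### 3.2 ALGORITHM DESIGN

Suppose each client joins $S$ independently with probability $\pi$. Define
$$Z_\pi=\frac{|S|}{\pi m}\,h_S\quad\text{if }1\le|S|\le2\pi m,\qquad Z_\pi=0\quad\text{otherwise}.$$
We will show that $\mathbb EZ_\pi$ is almost a polynomial in $1/\pi-1$. The value of that polynomial at zero is $h_{[m]}$, so we extrapolate to zero.

For a target $\epsilon\in(0,1)$, set
$$n=\lceil\log_2(16\kappa^{3/2}/\epsilon)\rceil,\qquad \Omega=\frac{m}{5000\kappa n}.$$
For $l=1,\dots,n+1$, choose one of two sets of nodes:
$$\text{narrow: }\ \omega_l=\Omega\,\frac{n+l}{2n+1},\qquad\qquad\text{wide: }\ \omega_l=\Omega\,\frac{l^2}{(n+1)^2}.$$
Put
$$\pi_l=\frac1{1+\omega_l},\qquad c_l=\prod_{r\ne l}\frac{\omega_r}{\omega_r-\omega_l},\qquad\Lambda=\sum_l|c_l|.$$
Narrow nodes give smaller coalitions, and wide nodes give smaller weights. Constants are not optimized.

**Algorithm 1** Signed Coalition Averaging

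1. For $t=0,\dots,T-1$:
   - Run inner rounds to find $y^t$ with $\|y^t-y^*(x^t)\|\le\delta$.
   - Launch a batch of $P$ independent copies of Algorithm 2 at $(x^t,y^t)$. Call their mean $G_t$.
   - Set $x^{t+1}=x^t-\eta\sum_sG_s$, summing over the batches completed in round $t$.
2. Output a uniformly random point among $x^0,\dots,x^{T-1}$.

**Algorithm 2** Signed Hypergradient Estimator

1. If $\Omega<1$, return $h_{[m]}$.
2. Otherwise draw $l$ with probability $|c_l|/\Lambda$, and return $\Lambda\operatorname{sign}(c_l)Z_{\pi_l}$.

### 3.3 PROCEDURE

The inner rounds need only individual gradients $\nabla_yg_i$. For example, the server can hold $y$ fixed until all clients have reported and then take a gradient step.

In an outer round, the server draws the coalitions. Each coalition evaluates (1) and returns one vector. The server rescales this vector and may reverse its sign. Coalitions may finish late, but clients do not choose which coalitions they belong to.

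## 4 CONVERGENCE AND IMPOSSIBILITY ANALYSIS

### 4.1 DEFINITIONS AND ASSUMPTIONS

**Assumption 1.** Each $g_i$ is twice continuously differentiable. The matrices $H_i,J_i$ are Lipschitz in $(x,y)$, with $\kappa^{-1}I\preceq H_i\preceq I$ and $\|J_i\|\le1$, where $\kappa\ge2$.

**Assumption 2.** Each $\nabla f_i$ is bounded and Lipschitz, and $\Delta=\Phi(x^0)-\inf\Phi$ is finite.

**Assumption 3** (for Algorithm 1). A batch launched in round $t$ completes by round $t+\tau$. Completion times may depend on everything drawn so far.

Assumptions 1 and 2 hold throughout. The upper bounds of one in Assumption 1 only fix a scale, since multiplying all $g_i$ by a positive constant changes neither $y^*$ nor $h_S$.

These assumptions make $y^*$ Lipschitz and every $h_S$ bounded and Lipschitz. Let $L$ be a common Lipschitz constant of all $h_S$ and of $\nabla\Phi$. A problem is *normalized* if $\|\nabla f_i\|\le1$. In that case $\|h_S\|$ and $\|\nabla\Phi\|$ are at most $2\kappa$.

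**Definition 1.** A *$k$-local algorithm with precision $\zeta\ge0$* is a randomized algorithm that learns about the $f_i$ only through adaptive queries $(S,x,y)$ with $1\le|S|\le k$. Each answer is an arbitrary vector within distance $\zeta$ of $h_S(x,y)$. The algorithm may know all $g_i$ completely and may make any finite number of queries. The *error* of its output $\hat x$ is $(\mathbb E\|\nabla\Phi(\hat x)\|^2)^{1/2}$.

**Definition 2.** The threshold $k^*(m,\kappa,\epsilon,\zeta)$ is the least $k\ge1$ for which some sequence of $k$-local algorithms with precision $\zeta$ has limit superior of errors at most $\epsilon$. This must hold on every normalized problem, in every dimension, for all admissible answers.

Below, $c$ and $C$ denote positive absolute constants.

### 4.2 MAIN RESULTS

**Theorem 1.** *Suppose $\min\{m,\kappa\}\ge4000\,k\log^2(2k)$.*

*(a) There are two normalized problems with $p=1$, $q\le(m+1)^k$ and the same quadratic lower losses, with the following properties. In each, all clients share one convex upper loss depending only on $y$, and*
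$$h_S(x,y)=0\qquad\text{for all }(x,y)\text{ and all }1\le|S|\le k.$$
*Every $k$-local algorithm, even with exact answers, has error at least $c\kappa$ on one of them.*

*(b) Let $\Psi:\mathbb R^p\to\mathbb R$ be bounded below and let $V:\mathbb R^p\to\mathbb R^p$. Suppose $\nabla\Psi$ and $V$ are bounded, with bounded continuous derivatives of orders one and two. There is a problem with quadratic lower losses and a shared upper loss such that*
$$\Phi=\Psi,\qquad h_S(x,y^*(x))=V(x)\quad\text{for all }x\text{ and all }1\le|S|\le k.$$

**Remark.** An arbitrary output has error at most $2\kappa$ on a normalized problem. Part (a) therefore says that unlimited exact queries improve on guessing by at most a constant factor. Part (b) says that agreement among coalitions certifies nothing. With $V=-\nabla\Psi$, every small coalition points in exactly the wrong direction.

**Theorem 2.** *Let the problem be normalized, let answers be exact, and suppose Assumption 3 holds. Run Algorithm 1 with wide nodes, $\delta\le\epsilon/(4L)$, $T\ge L^2P$ and $\eta=\sqrt{P/T}$. Every queried coalition has $\mathcal O(\kappa\log^3(\kappa/\epsilon))$ clients. With $B=8(n+1)\kappa$,*
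$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\le\epsilon^2+\frac{4\Delta+2LB^2}{\sqrt{PT}}+\frac{6L^2B^2\tau^2P}{T}.$$

**Remark.** Apart from the chosen target $\epsilon^2$, the leading term has linear speedup in $P$. Delays affect only the last term. Narrow nodes save two logarithms in coalition size at the cost of more variance, and the next theorem shows that this size is optimal.

**Theorem 3.** *For every $A\ge5$ there is $c_A>0$ such that, for all $m\ge1$, $\kappa\ge2$ and $0<\epsilon\le2^{-19}$,*
$$c_A\min\{m,\kappa\log(\kappa/\epsilon)\}\le k^*\big(m,\kappa,\epsilon,(\epsilon/\kappa)^A\big)\le\min\{m,C\kappa\log(\kappa/\epsilon)\}.$$

**Remark.** The upper bound also holds for exact answers. Together with Theorem 1, it determines the threshold for exact answers and small $\epsilon$ up to logarithmic factors. We do not close that logarithmic gap.

For single clients, the answer can be given for each lower-level family separately. Define
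$$r_i(x)=\nabla_yg_i(x,y^*(x)),\qquad D(g)=\sup_{x,\ \|e\|=1}\ \frac1m\sum_i\|\nabla r_i(x)e\|.$$
The residual $r_i$ is the gradient that causes client drift in the inner rounds. The number $D(g)$ measures how fast it changes with $x$.

**Theorem 4.** *Fix $g_1,\dots,g_m$ and $R>0$. Consider all upper losses, not necessarily normalized, whose local adjoints satisfy $\|H_i^{-1}\nabla_yf_i\|\le R$ everywhere.*

*(a) For every $D'<D(g)$, there are two such problems on one of which any given $1$-local algorithm has error at least $RD'$, even with exact answers.*

*(b) Suppose $0\le\tau_i^t\le\min\{t,\tau\}$ and $\|y^t-y^*(x^t)\|\le T^{-1/2}$. The update*
$$x^{t+1}=x^t-\frac1{m\sqrt T}\sum_ih_{\{i\}}\big(x^{t-\tau_i^t},y^{t-\tau_i^t}\big)$$
*satisfies $\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|^2\le R^2D(g)^2+\mathcal O(T^{-1/2})$. The implied constant depends on the problem and on $\tau$.*

**Remark.** On this class, AFBO's rule of averaging the latest reports attains the best possible floor, including the constant. If every $r_i$ is constant in $x$, that floor is zero. Otherwise no processing of the reports guarantees convergence.

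### 4.3 SKETCH OF PROOF

The coalition lower bounds reduce to matrix problems. Call $(H_1,\dots,H_m,u,v)$ *admissible* if $\kappa^{-1}I\preceq H_i\preceq I$ and $\|u\|,\|v\|\le1$. Write
$$\gamma(S)=v^\top H_S^{-1}u,\qquad\gamma=\gamma([m]).$$
Appendix A.4 builds problems in which coalition $S$ sees the effect of $x$ through $y$ with gain $\gamma(S)$, while the true gain is $\gamma$.

**Lemma 1.** *Under the hypothesis of Theorem 1, there is an admissible system of dimension at most $(m+1)^k$ with $\gamma(S)=0$ for all $1\le|S|\le k$ and $\gamma\ge c\kappa$.*

We give the clients independent Wishart Hessians. As a function of $|S|^{-1/2}$, the limiting trace of $H_S^{-1}$ is expressed by a spherical mean of $1/(1+|z|^2)$ in $\mathbb R^4$. Mixing Wishart parameters therefore performs a convolution. We invert this convolution on an analytic function with a zero at every small coalition size. A convexity argument then gives exact zeros in finite dimension.

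**Lemma 2.** *Fix a normalized problem, a point $(x,y)$ and an integer $n\ge1$. There is a vector polynomial $Q$ of degree at most $n$, with $Q(0)=h_{[m]}(x,y)$, such that*
$$\|\mathbb EZ_\pi-Q(1/\pi-1)\|\le2\kappa^{3/2}16^{-n}$$
*whenever $0<\pi<1$ and $\pi m\ge2500\kappa n$.*

The sampled Hessian need not concentrate in operator norm, because the dimension is arbitrary. We show instead that its relative fluctuation is a contraction on low-degree polynomials of the participation indicators.

**Lemma 3.** *Let $1\le j\le m$ and $M=\min\{m,\lfloor\kappa\rfloor j\}$. There is an admissible diagonal system with*
$$\gamma\ge\kappa\,64^{-j},\qquad|\gamma(S)|\le\kappa\binom{|S|}{j}\Big/\binom Mj\quad\text{for every }S.$$

This finite-difference construction is an instance of the familiar moment-matching method. It supplies the logarithm in Theorem 3.

## 5 AN EXAMPLE

Take two clients and scalar variables, with
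$$g_{1,2}=\tfrac12y^2\pm\tfrac14\sin x\sin y,\qquad f_{1,2}=\tfrac14\sin x\pm\sin y.$$
These functions meet the smoothness, strong convexity and bounded gradient dissimilarity assumptions of AFBO. We have $y^*(x)=0$ and $\Phi(x)=\frac14\sin x$.

At $y=0$, the derivatives are $H_i=1$, $J_i=\pm\frac14\cos x$ and $\nabla_yf_i=\pm1$. Hence
$$h_{\{i\}}(x,0)=\tfrac14\cos x-\tfrac14\cos x=0.$$
Both inner gradients also vanish at the origin. Started there with exact local inverses, AFBO never moves under any schedule, although $\Phi'(0)=1/4$. The vanishing bound stated for AFBO therefore needs an additional assumption to hold for this exact form of the method.

## 6 CONCLUSION

For general smooth problems with a strongly convex lower level, coalition hypergradients suffice only when coalitions contain about $\min\{m,\kappa\}$ clients. Below that size they can carry no information about the objective. Above it, a signed average works.

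Our coalition lower bounds use high dimension. They also use quadratic clients with different Hessians, which do not have uniformly bounded gradient dissimilarity. The threshold under dimension or similarity restrictions remains open, as does its precise logarithmic factor for exact answers.

## REFERENCES

- *Anarchic Federated Bilevel Optimization* (AFBO). Manuscript.
- Bai, Z. and Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Chen, L., Ji, K. and Zhang, J. (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Dereziński, M. and Mahoney, M. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS.
- Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. arXiv:1703.00066.
- Ghadimi, S. and Wang, M. (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
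- Gu, Z., Wu, Q. and Yang, J. (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
- Huang, M., Zhang, D. and Ji, K. (2023). Achieving linear speedup in non-IID federated bilevel learning. ICML.
- Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*.
- Koloskova, A., Stich, S. and Jaggi, M. (2022). Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS.
- Mania, H. et al. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Meyer, P.-A. (1993). *Quantum Probability for Probabilists*. Springer.
- Pan, L. and Yang, J. (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
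- Schucany, W., Gray, H. and Owen, D. (1971). On bias reduction in estimation. *JASA*.
- Tarzanagh, D. A. et al. (2022). FedNest: Federated bilevel, minimax, and compositional optimization. ICML.
- Yang, H., Zhang, X., Khanduri, P. and Liu, J. (2022). Anarchic federated learning. ICML.
- Yang, Y., Xiao, P. and Ji, K. (2023). SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. NeurIPS.
- Zhang, Y., Dhaipule, R., Tan, C., Ling, H. and Gao, H. (2026). Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

## A PROOFS OF THEOREMS AND LEMMAS

### A.1 USEFUL LEMMAS FROM PREVIOUS RESULTS

**Lemma 4** (Marchenko–Pastur law and extreme eigenvalues; Bai & Silverstein, 2010). *Let $X$ be a $d\times N$ matrix of independent standard Gaussians, with $d\to\infty$ and $d/N\to\alpha\in(0,\infty)$. For $\lambda>0$, almost surely $d^{-1}\operatorname{tr}(XX^\top/N+\lambda I)^{-1}$ converges to the positive root $\sigma$ of*
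$$(1-\lambda\sigma)(1+\alpha\sigma)=\sigma.$$
*Almost surely, the largest eigenvalue of $XX^\top/N$ tends to $(1+\sqrt\alpha)^2$. If $\alpha<1$, the smallest tends to $(1-\sqrt\alpha)^2$.*

**Lemma 5** (perturbed iterates). *Suppose each step $-\eta G_t$ is applied once, in one of the rounds $t,\dots,t+\tau$, where $\eta\le1/L$ and $\|G_t\|\le B$. Conditionally on the past, including all earlier $G_s$, let $G_t$ have variance at most $\sigma^2$ and mean $\bar G_t$ with $\|\bar G_t-\nabla\Phi(x^t)\|\le\beta$. With $d=L\eta\tau B$,*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\Big)^{1/2}\le d+\Big((\beta+d)^2+\frac{2\Delta}{\eta T}+L\eta\sigma^2\Big)^{1/2}.$$

*Proof.* Put $\tilde x^t=x^0-\eta\sum_{s<t}G_s$. At most $\tau$ steps are outstanding, so $\|\nabla\Phi(\tilde x^t)-\nabla\Phi(x^t)\|\le d$. Smoothness, $\eta L\le1$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
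$$\mathbb E\Phi(\tilde x^{t+1})\le\mathbb E\Phi(\tilde x^t)-\frac\eta2\mathbb E\|\nabla\Phi(\tilde x^t)\|^2+\frac\eta2(\beta+d)^2+\frac{L\eta^2\sigma^2}2.$$
Sum over $t$ and apply the triangle inequality in $L^2$. ∎

### A.2 PROOF OF LEMMA 1

Put $\varrho=20\sqrt k\log(2k)$ and $t_j=\varrho/\sqrt j$. The hypothesis says that $\min\{m,\kappa\}\ge10\varrho^2$. In particular,
$$t_m\le1,\qquad t_j\ge20\log(2k)\quad(j\le k). \tag{2}$$

**Step 1: the attainable profiles are convex.** Let $\mathcal S$ consist of $[m]$ and all nonempty sets of size at most $k$. Let $\mathcal K\subset\mathbb R^{\mathcal S}$ be the set of vectors
$$\big(v^\top M_S^{-1}u\big)_{S\in\mathcal S},\qquad I\preceq M_i\preceq\kappa I,\quad\|u\|,\|v\|\le1,$$
over all finite dimensions.

Replacing $v$ by $-v$ shows that $\mathcal K$ is symmetric. It is also convex: take direct sums of the matrices, and scale the two blocks of both vectors by $\sqrt\theta$ and $\sqrt{1-\theta}$. It contains the constant vector $1$. By convexity it contains every profile of normalized traces of the $M_S^{-1}$.

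The origin lies in the relative interior of a symmetric convex set in finite dimension. Therefore
$$\tfrac12\overline{\mathcal K}\subseteq\mathcal K. \tag{3}$$

**Step 2: Wishart profiles.** Fix $s>0$. Take independent Gaussian $d\times N$ matrices $X_i$, with $d/N\to\varrho^2/s^2$, and put
$$M_i=I+s^2X_iX_i^\top/N.$$
All eigenvalues are at least one. By Lemma 4, the largest tends to $1+(s+\varrho)^2$. If $s>\varrho$, the smallest tends to $1+(s-\varrho)^2$.

Consider the ratio of the largest to the smallest eigenvalue over all clients. Its limit superior is at most $1+9\varrho^2$ if $s\le2\varrho$, and at most $9$ otherwise. So it is eventually at most $\kappa$. Dividing all $M_i$ by their least eigenvalue puts them between $I$ and $\kappa I$, and multiplies the trace profile by a factor of at least one. Thus the original profile $(d^{-1}\operatorname{tr}M_S^{-1})_S$ eventually belongs to $\mathcal K$.

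For $|S|=j$, we have $M_S=I+s^2XX^\top/(jN)$, where $X$ concatenates the $X_i$ with $i\in S$. Apply Lemma 4 with $\lambda=s^{-2}$ and $\alpha=t_j^2/s^2$. The normalized trace tends to $F(s,t_j)$, where $F=F(s,t)\in(0,1)$ solves
$$(1-F)(1+t^2F)=s^2F.$$
Consequently
$$\big(1-F(s,t_{|S|})\big)_{S\in\mathcal S}\in2\overline{\mathcal K}\qquad\text{for every }s>0. \tag{4}$$

**Step 3: a convolution in $\mathbb R^4$.** The number $G=(1-F)/s^2$ satisfies
$$s^2t^2G^2-(1+s^2+t^2)G+1=0.$$
The quadratic is negative at $1/s^2$, and $G<1/s^2$. So $G$ is the smaller root. The Stieltjes transform of the semicircle law identifies it as
$$G=\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{1+s^2+t^2-2st\cos\theta}.$$

Let $\Gamma(z)=1/(1+|z|^2)$ on $\mathbb R^4$. For $|x|=t$, this integral is the mean of $\Gamma(x-z)$ over the sphere $|z|=s$. Hence, for a radial function $\mu$ with $\int|\mu(z)||z|^{-2}dz<\infty$,
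$$(\Gamma*\mu)(x)=\int_{\mathbb R^4}\frac{\mu(z)}{|z|^2}\big(1-F(|z|,|x|)\big)\,dz. \tag{5}$$

**Step 4: a function with the required zeros.** Define the even function
$$\nu(t)=e^{-t^2}\prod_{j=1}^k\tanh\frac{t_j-t}8\,\tanh\frac{t_j+t}8.$$
It vanishes at $t_1,\dots,t_k$. By (2) and $\tanh w\ge1-2e^{-2w}$,
$$\nu(t_m)\ge e^{-1}\big(1-4ke^{-(t_k-1)/4}\big)\ge\frac1{2e}. \tag{6}$$

We have $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$. The product of hyperbolic tangents is therefore holomorphic and bounded by one on $|\operatorname{Im}t|<2\pi$, regardless of $k$.

For $z=x+\mathrm iy\in\mathbb C^4$,
$$\big(\operatorname{Im}\sqrt{z\cdot z}\big)^2=\tfrac12\big(|z\cdot z|-\operatorname{Re}(z\cdot z)\big)\le|y|^2.$$
Since $\nu$ is even, $\mathcal N(z)=\nu(\sqrt{z\cdot z})$ is holomorphic on the tube $|y|<2\pi$. There it satisfies $|\mathcal N(z)|\le e^{|y|^2-|x|^2}$. Shifting the Fourier integrals of $\mathcal N$ and $z_l\mathcal N$ to $y=-3\xi/|\xi|$ gives
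$$|\widehat{\mathcal N}(\xi)|+|\nabla\widehat{\mathcal N}(\xi)|\le Ce^{-3|\xi|}, \tag{7}$$
with $C$ independent of $k$.

**Step 5: deconvolution.** From $\Gamma(z)=\int_0^\infty e^{-w}e^{-w|z|^2}dw$, we obtain, with $r=|\xi|$,
$$\widehat\Gamma(\xi)=\int_0^\infty\frac{\pi^2}{w^2}e^{-w-r^2/(4w)}dw=\frac{4\pi^2K_1(r)}r.$$
Here $K_1,K_2$ are the modified Bessel functions, and $(r/K_1)'=rK_2/K_1^2$. They are positive, with $K_1\sim1/r$ and $K_2\sim2/r^2$ at zero, and $K_1,K_2\sim\sqrt{\pi/(2r)}\,e^{-r}$ at infinity. So $1/\widehat\Gamma$ extends to a $C^1$ function, and both it and its gradient are bounded by $Ce^{2|\xi|}$.

Define the real radial function $\mu$ by $\widehat\mu=\widehat{\mathcal N}/\widehat\Gamma$. By (7), $|\widehat\mu|+|\nabla\widehat\mu|\le Ce^{-|\xi|}$. Fourier inversion and Plancherel's theorem give $\|\mu\|_\infty\le C$ and $\||z|\mu\|_2\le C$. Hence
$$\int\frac{|\mu(z)|}{|z|^2}dz\le C\int_{|z|\le1}\frac{dz}{|z|^2}+C\Big(\int_{|z|>1}\frac{dz}{|z|^6}\Big)^{1/2}\le C. \tag{8}$$

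Moreover, $\Gamma*\mu=\mathcal N$. To see this, apply the convolution theorem to each Gaussian in the representation of $\Gamma$, then integrate over $w$. Fubini's theorem applies because $\Gamma*|\mu|$ is finite and $\widehat\Gamma|\widehat\mu|=|\widehat{\mathcal N}|$ is integrable.

**Step 6: exact zeros in finite dimension.** By (4), (5) and (8), the vector $(\nu(t_{|S|}))_{S\in\mathcal S}$ lies in $C\overline{\mathcal K}$. By (3), it lies in $2C\mathcal K$. Take a finite system representing it, up to this constant, and set $H_i=M_i/\kappa$. Then $\gamma(S)=0$ for $|S|\le k$, and (6) gives $\gamma\ge c\kappa$.

Finally, let $\Pi$ be the orthogonal projection onto the span of the vectors $H_S^{-1}u$, $S\in\mathcal S$. Compress each $H_i$ to this span and replace $u,v$ by $\Pi u,\Pi v$. The system remains admissible. Since $\Pi H_S(H_S^{-1}u)=\Pi u$, every $\gamma(S)$ with $S\in\mathcal S$ is unchanged. The dimension is now at most $|\mathcal S|\le(m+1)^k$. ∎

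### A.3 PROOF OF LEMMA 2

Let $\delta_i$ indicate whether $i\in S$, and put $\lambda=\pi m$. Write $a_i=\nabla_xf_i$ and $b_i=\nabla_yf_i$. A hat denotes a sampled sum divided by $\lambda$, as in $\hat H=\lambda^{-1}\sum_i\delta_iH_i$. Define
$$A_i=H^{-1/2}H_iH^{-1/2},\qquad E=\frac1\lambda\sum_i(\delta_i-\pi)A_i,\qquad z=H^{-1/2}\hat b.$$
Then
$$\hat H=H^{1/2}(I+E)H^{1/2},\qquad0\preceq A_i\preceq\kappa I,\qquad\sum_iA_i^2\preceq\kappa mI.$$

**Step 1: contraction on low degrees.** We use the standard splitting of a Bernoulli variable into raising, lowering and diagonal operators (Meyer, 1993). Let
$$\sigma^2=\pi(1-\pi),\qquad\chi_i=(\delta_i-\pi)/\sigma,\qquad\chi_U=\prod_{i\in U}\chi_i.$$
The $\chi_U$ are orthonormal, and $(\delta_i-\pi)\chi_i=\sigma+(1-2\pi)\chi_i$.

For a random vector $\psi=\sum_{|U|\le d}\psi_U\chi_U$, it follows that $E\psi=\mathsf R\psi+\mathsf R^*\psi+\mathsf D\psi$, where
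$$(\mathsf R\psi)_U=\frac\sigma\lambda\sum_{i\in U}A_i\psi_{U\setminus\{i\}},\qquad(\mathsf D\psi)_U=\frac{1-2\pi}\lambda\sum_{i\in U}A_i\psi_U.$$
By Cauchy–Schwarz,
$$\|\mathsf R\psi\|_{L^2}^2\le\frac{(d+1)\sigma^2}{\lambda^2}\sum_U\sum_i\|A_i\psi_U\|^2\le\frac{(d+1)\kappa}\lambda\|\psi\|_{L^2}^2.$$
The adjoint $\mathsf R^*$ lowers degrees, so it obeys the same bound. Also $\|\mathsf D\psi\|_{L^2}\le(d\kappa/\lambda)\|\psi\|_{L^2}$.

For $d\le n$ and $\lambda\ge2500\kappa n$, these bounds give $\|E\psi\|_{L^2}\le\|\psi\|_{L^2}/16$. The vector $z$ has degree at most one, and $\mathbb E\|z\|^2\le\kappa(1+1/\lambda)\le2\kappa$. Each multiplication by $E$ adds at most one to the degree. Therefore
$$\|E^rz\|_{L^2}\le\sqrt{2\kappa}\,16^{-r}\qquad(0\le r\le n). \tag{9}$$

**Step 2: the polynomial.** Let
$$Y=\hat a-\sum_{r<n}\hat JH^{-1/2}(-E)^rz.$$
This is a polynomial of degree at most $n+1$ in the variables $\delta_i/\pi$, with coefficients independent of $\pi$. A nonconstant monomial of degree $d$ in $j\ge1$ distinct variables has mean $\pi^{j-d}$. Thus $\mathbb EY=Q(1/\pi-1)$ for a polynomial $Q$ of degree at most $n$. At $\pi=1$ we have $E=0$, so $Q(0)=h_{[m]}$.

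**Step 3: the remainder.** If $S$ is empty, then $Y=Z_\pi=0$. If $1\le|S|\le2\lambda$, the finite geometric expansion of $(I+E)^{-1}$ gives
$$Y-Z_\pi=\hat J\hat H^{-1}H^{1/2}(-E)^nz.$$
Here $\|\hat J\hat H^{-1}\|=\|J_SH_S^{-1}\|\le\kappa$. By (9), this event contributes at most $\sqrt2\,\kappa^{3/2}16^{-n}$ to $\mathbb E\|Y-Z_\pi\|$.

If $|S|>2\lambda$, then $Z_\pi=0$ and
$$\|Y\|\le\frac{|S|}\lambda\Big(1+\sqrt\kappa\sum_{r<n}\|E^rz\|\Big).$$
The second factor has $L^2$ norm at most $3\kappa$. For $s\ge2\lambda$ we have $(s/\lambda)^2\le4\cdot2^{s-2\lambda}$, and $\mathbb E2^{|S|}\le e^\lambda$. By Cauchy–Schwarz, this event contributes at most
$$6\kappa(e/4)^{\lambda/2}\le\tfrac12\kappa\,16^{-n}.$$
Adding the two contributions proves the lemma. ∎

### A.4 PROOF OF THEOREM 1

Start from any admissible system of dimension $d$. For $x\in\mathbb R^p$ and $y\in\mathbb R^{d\times p}$, with the Frobenius norm, set
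$$g_i(x,y)=\tfrac12\operatorname{tr}(y^\top H_iy)-u^\top yx,\qquad f_i(x,y)=\varphi(x,y^\top v).$$
Assumption 1 holds, and $y^*(x)=H^{-1}ux^\top$. Writing $z$ for the second argument of $\varphi$, substitution in (1) gives
$$h_S=\nabla_x\varphi+\gamma(S)\nabla_z\varphi,\qquad\Phi(x)=\varphi(x,\gamma x). \tag{10}$$

Take $p=1$ and $\varphi_\pm(x,z)=\sqrt{1+(z\mp1)^2}$. Both problems are normalized, have a convex upper loss, and satisfy $|h_S|\le|\gamma(S)|$. For every $x$, one of $|\gamma x-1|$ and $|\gamma x+1|$ is at least one. Hence
$$\Phi_+'(x)^2+\Phi_-'(x)^2\ge\gamma^2/2. \tag{11}$$
An algorithm that receives the same answers on both problems has the same output distribution on both. By (11), its error on one of them is at least $|\gamma|/2$. Using the system of Lemma 1 proves (a).

For (b), use the same system with general $p$. Let $\chi(w)=w/\sqrt{1+\|w\|^2}$, and put
$$\varphi(x,z)=\Psi(x)+\gamma^{-1}\big\langle\nabla\Psi(x)-V(x),\ \chi(z-\gamma x)\big\rangle.$$
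Its gradient is bounded and Lipschitz. At $z=\gamma x$ we have $\varphi=\Psi$ and $\nabla_x\varphi=V$. Equation (10) finishes the proof. ∎

### A.5 PROOF OF THEOREM 2

We treat both sets of nodes, since Theorem 3 uses the narrow ones. If $\Omega<1$, Algorithm 2 queries the whole federation, which has fewer than $5000\kappa n$ clients. Its bias is then at most $\zeta$.

Suppose $\Omega\ge1$. Since $\omega_l\le\Omega$, we have $\pi_lm\ge m/(2\Omega)=2500\kappa n$, so Lemma 2 applies. A queried coalition has at most $2m/\omega_l$ clients.

For narrow nodes this size is at most $20000\kappa n$, and
$$|c_l|=\binom n{l-1}\frac{(2n+1)!}{n!\,n!\,(n+l)}\le\binom n{l-1}4^n.$$
Thus $\Lambda\le8^n$.

For wide nodes the size is at most $10000\kappa n(n+1)^2$, and
$$|c_l|=\frac{2\,((n+1)!)^2}{(n+1-l)!\,(n+1+l)!}\le2.$$
Thus $\Lambda\le2(n+1)\le8^n$.

Lagrange interpolation gives $\sum_lc_lQ(\omega_l)=Q(0)$. With answers of precision $\zeta$, the mean of Algorithm 2 therefore differs from $h_{[m]}(x,y)$ by at most
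$$\Lambda\big(2\kappa^{3/2}16^{-n}+2\zeta\big)\le\epsilon/8+2\cdot8^n\zeta. \tag{12}$$

Now use wide nodes and $\zeta=0$. For either case of $\Omega$, each estimate has norm at most $B$. So $G_t$ has conditional variance at most $B^2/P$. Its bias relative to $\nabla\Phi(x^t)$ is at most $\beta=\epsilon/8+L\delta\le\epsilon/2$. Squaring Lemma 5 bounds the mean squared gradient by
$$4\beta^2+6(L\eta\tau B)^2+\frac{4\Delta}{\eta T}+\frac{2L\eta B^2}P.$$
Substitute $\eta=\sqrt{P/T}$. ∎

### A.6 PROOF OF LEMMA 3

Choose $M$ disjoint groups of $s=\lfloor m/M\rfloor$ clients. Index coordinates by pairs $(W,U)$, where $W$ is a set of $j$ groups and $U\subseteq W$.

Let the diagonal entry of $H_i$ at $(W,U)$ be $1$ if client $i$ belongs to a group in $U$, and $1/\kappa$ otherwise. Let $u$ be the unit vector with equal positive entries, and set $v_{W,U}=(-1)^{|U|}u_{W,U}$.

Suppose $S$ misses a group in $W$. Toggling that group in $U$ reverses the sign of $v_{W,U}$ and leaves the entry of $H_S$ unchanged. The terms of $\gamma(S)$ belonging to $W$ therefore cancel. At most $\binom{|S|}j$ sets $W$ remain, and all entries of $H_S^{-1}$ are at most $\kappa$. This proves the bound on $\gamma(S)$.

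The entry of $H$ at $(W,U)$ is $(1+\alpha|U|)/\kappa$, where
$$\alpha=\frac{(\kappa-1)s}m\ge\frac{\kappa-1}{2M}\ge\frac1{4j}.$$
Consequently
$$\gamma=\frac\kappa{2^j}\sum_{t=0}^j\binom jt\frac{(-1)^t}{1+\alpha t}=\frac\kappa{2^j}\prod_{t=1}^j\frac t{t+1/\alpha}\ge\frac{\kappa}{2^j\binom{5j}j}\ge\kappa\,64^{-j}.\qquad∎$$

### A.7 PROOF OF THEOREM 3

**Upper bound.** Use Algorithm 1 with narrow nodes, $P=1$, $\tau=0$, $\eta=T^{-1/2}$ and $\delta=1/T$. Coalitions have at most $\min\{m,20000\kappa n\}$ clients.

Since $8^n\le2^{15}\kappa^{9/2}\epsilon^{-3}$, the assumptions on $A$ and $\epsilon$ give
$$2\cdot8^n(\epsilon/\kappa)^A\le2^{16}\epsilon^2\le\epsilon/8.$$
The estimates are bounded independently of $T$. By (12) and Lemma 5, the limit superior of the errors is at most $\epsilon/4$.

**Lower bound.** Put
$$j_0=\lfloor\log_{64}(\kappa/(4\epsilon))\rfloor,\qquad j=\min\{j_0,m\},\qquad\theta=2^{-10(A+1)}.$$
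Because $\kappa/\epsilon\ge2^{20}$, we have $j_0\ge\frac1{10}\log_2(\kappa/\epsilon)$. Lemma 3 gives a system with $\gamma\ge4\epsilon$ and $M\ge\min\{m,\kappa j_0/2\}$.

Let $|S|\le\theta M$. If $j=m$, then $|S|<j$ and $\gamma(S)=0$. Otherwise $j=j_0$, and
$$|\gamma(S)|\le\kappa\theta^{j_0}\le\kappa(\epsilon/\kappa)^{A+1}\le(\epsilon/\kappa)^A.$$
Zero is thus an admissible answer to every such query on both problems $\varphi_\pm$ of Appendix A.4. By (11), every algorithm has error at least $2\epsilon$ on one of them. For a sequence of algorithms, this happens infinitely often on one fixed problem. Hence $k^*>\theta M$. ∎

### A.8 PROOF OF THEOREM 4

**(a)** We may assume $0<D'<D(g)$. The key observation is that every function $\psi(\nabla_yg_i(x,y))$ is invisible to client $i$. Its local hypergradient is
$$J_i\nabla\psi-J_iH_i^{-1}H_i\nabla\psi=0. \tag{13}$$

Choose $x_0$ and a unit vector $e$ with $\frac1m\sum_i\|\nabla r_i(x_0)e\|>D'$. Choose unit vectors $e_i$ with $\langle e_i,\nabla r_i(x_0)e\rangle=\|\nabla r_i(x_0)e\|$. Define
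$$\psi_i(r)=R\sin\langle e_i,r-r_i(x_0)\rangle,\qquad F(x)=K\sqrt{1+\|x-x_0\|^2},$$
and let $f_i^\pm=F(x)\pm\psi_i(\nabla_yg_i(x,y))$.

These losses satisfy Assumption 2. Their local adjoints are $\pm\nabla\psi_i$, of norm at most $R$. By (13), every local hypergradient equals $\nabla F$ in both problems.

The two objectives are $\Phi_\pm=F\pm W$, where $W(x)=\frac1m\sum_i\psi_i(r_i(x))$. We have $\langle\nabla W(x_0),e\rangle>RD'$. By continuity, $\|\nabla W\|\ge RD'$ on a ball around $x_0$. Choose $K$ so large that $\|\nabla F\|\ge RD'$ outside this ball. Then, at every point,
$$\tfrac12\big(\|\nabla\Phi_+\|^2+\|\nabla\Phi_-\|^2\big)=\|\nabla F\|^2+\|\nabla W\|^2\ge(RD')^2.$$
The algorithm has the same output distribution on both problems, which proves (a).

**(b)** Implicit differentiation gives $\nabla r_i=J_i^\top-H_iH^{-1}J^\top$. At $(x,y^*(x))$, it follows that
$$\nabla\Phi-\frac1m\sum_ih_{\{i\}}=\frac1m\sum_i\nabla r_i^\top H_i^{-1}\nabla_yf_i.$$
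The right side has norm at most $RD(g)$.

The $h_{\{i\}}$ are bounded and Lipschitz, and $y^*$ is Lipschitz. Staleness and inner error therefore change the update direction by $\mathcal O((1+\tau)T^{-1/2})$. Each step is applied immediately, so Lemma 5 applies to every realized schedule with zero delay, zero variance and $\beta=RD(g)+\mathcal O(T^{-1/2})$. This gives the stated bound. ∎
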